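# Sharp limits of learning in exploratory mean–variance portfolio selection with Choquet regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the optimal value of the Choquet-regularized exploratory mean–variance (EMV) problem can be reached by an agent who has to learn the Sharpe ratio $\rho$. There is one risky asset with known volatility, the Lagrange multiplier is fixed, and the agent sees $n$ training episodes of length $T$. When $\rho$ is known and large, the optimal gain in the regularized objective is of order $e^{\rho^2T}/\rho^2$. We prove that a learning policy whose objective is bounded above in $\rho$ gains at most $O(e^{c_n\rho^2T})$, where $c_0=1/7$, $c_1=2/7$, $c_2=\sqrt2-1$, and $c_n<1$ for all $n$. An explicit policy attains this exponent, with the best polynomial factor and constant that can be guaranteed as $|\rho|\to\infty$. Guaranteeing a fraction $\alpha\in(0,1)$ of the optimal gain on $|\rho|\le\bar\rho$ takes $(4+o(1))\bar\rho^2T/\log(1/\alpha)$ episodes as $\bar\rho\to\infty$. For logarithmic Choquet regularizers, the best fraction as $|\rho|\to\infty$ is a positive constant, equal to $3-4\log2$ without training. Finally, for an agent with a prior on $\rho$ and no training, we give sharp tail conditions for the regularized problems to have finite value.

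## 1 INTRODUCTION

In reinforcement learning (RL), an agent improves her decisions from data without knowing the model. She often randomizes her actions, and a regularizer in the objective rewards her for doing so. Wang et al. (2020) put this idea into continuous time with differential entropy as the regularizer, and Wang and Zhou (2020) used it for mean–variance (MV) portfolio selection. Han et al. (2023) proposed Choquet regularizers as an alternative to entropy. Guo et al. (2023) then solved the exploratory MV (EMV) problem for a Choquet regularizer $\Phi_h$ and for its logarithm. They showed that these two problems and the classical one are equivalent in solvability, and they designed an actor–critic algorithm to learn the solutions.

Those solutions depend on the Sharpe ratio $\rho$, which the learner does not know. Several papers treat this difficulty directly. Huang et al. (2024) proved a sublinear Sharpe-ratio regret bound for an RL algorithm. De Franco et al. (2019) solved the classical MV problem under a prior on the drift, and Chen et al. (2026) used the posterior to guide exploration. For a different control problem, Gurevich et al. (2022) obtained policies with optimal worst-case regret from Gaussian priors.

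The closest work is Au (2026), who solved the entropy-regularized problem under a Gaussian prior of variance $v$. He found that the closed-form optimizer is square integrable exactly when $vT<7/2$. The Gaussian integral behind his threshold also appears below, and the number $7/2$ for Gaussian priors is due to him. We know of no earlier bound on the Choquet-regularized objective that accounts for learning and applies to all algorithms.

This paper gives such bounds and shows that they are attained. We keep the one-asset market of Guo et al. (2023), fix the Lagrange multiplier, and give the agent the volatility and $n$ training episodes. She may continue to learn while investing. Her *gain* is the amount by which she lowers the regularized objective, compared with holding only the riskless asset.

Let $\lambda$ be the exploration weight, $\sigma$ the volatility, and $\Lambda=\lambda^2\|h'\|_2^2/(4\sigma^2)$. Without training, the best gains that can be guaranteed as $|\rho|\to\infty$ are as follows.

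| Regularizer | $\rho$ known | $\rho$ unknown, $n=0$ |
|---|---|---|
| $\Phi_h$ | $\Lambda\,e^{\rho^2T}/\rho^2$ | $\Lambda\sqrt{27\pi T/14}\;e^{\rho^2T/7}/\lvert\rho\rvert$ |
| $\log\Phi_h$ | $\lambda\rho^2T^2/4$ | $(3-4\log2)\,\lambda\rho^2T^2/4$ |

We determine the last column for every $n$. Under $\Phi_h$, no finite amount of training restores the exponent. Securing a fixed fraction of the optimal gain on $|\rho|\le\bar\rho$ takes a number of episodes asymptotically proportional to $\bar\rho^2T$, and we find the constant. Under $\log\Phi_h$, the fraction lost as $|\rho|\to\infty$ is at most $4/(3n+3)$. None of these exponents or fractions depends on $h$, so changing the sampler cannot improve them.

The same tools show that the solvability equivalence fails under a prior on $\rho$, when there is no training. The classical problem always has a finite value. The logarithmic problem has one exactly when the prior has a finite second moment. The Choquet problem has one if $vT<2$ and does not if $vT>7/2$, where $v$ is now the Gaussian tail parameter of an arbitrary prior. Neither constant can be improved.

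Section 2 sets up the learning problem and proves three lemmas. Section 3 treats Choquet regularizers, and Section 4 their logarithmic form. Section 5 studies solvability under a prior, and Section 6 contains closing remarks.

## 2 FORMULATION OF PROBLEM

### 2.1 Choquet regularizers

Throughout, $h:[0,1]\to\mathbb R$ is continuous and concave, with $h(0)=h(1)=0$ and $0<\|h'\|_2<\infty$. For a distribution $\Pi$ on $\mathbb R$, write $Q_\Pi$ for its quantile function and let
$$\Phi_h(\Pi)=\int_{\mathbb R}h\big(\Pi([x,\infty))\big)\,dx .$$

**Lemma 2.1** (Liu et al., 2020, Theorem 3.1). *If $\Pi$ has mean $m$ and standard deviation $s$, then $\Phi_h(\Pi)\le s\|h'\|_2$. Equality holds when $Q_\Pi(p)=m+s\,h'(1-p)/\|h'\|_2$.*

### 2.2 EMV problem with unknown Sharpe ratio

Fix $T,\sigma,\lambda>0$, an initial wealth $x_0$, a Lagrange multiplier $w$ and an integer $n\ge0$. Put
$$H=nT,\qquad S=H+T,\qquad \xi=x_0-w,\qquad \kappa=\lambda\|h'\|_2,\qquad \Lambda=\frac{\kappa^2}{4\sigma^2}.$$
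The training episodes are laid end to end on $[0,H]$, and the agent invests on $[H,S]$.

Under $\mathbb P_0$, let $Y$ and $B$ be independent standard Brownian motions. Let $(\mathscr F_t)$ be the augmented filtration generated by them and by an independent random seed available at time $0$. Define
$$Z_t^\rho=e^{\rho Y_t-\rho^2t/2},\qquad d\mathbb P_\rho=Z_S^\rho\,d\mathbb P_0,$$
and write $\mathbb E$ for $\mathbb E_0$. The process $Y$ is the cumulative excess return divided by $\sigma$. It has drift $\rho$ under $\mathbb P_\rho$.

A *policy* is a progressively measurable process $(\Pi_t)_{H\le t\le S}$ of distributions, with means $m_t$ and standard deviations $s_t$. The same process is used under every $\mathbb P_\rho$. It is *admissible* if $\mathbb E_\rho\int_H^S(m_t^2+s_t^2)\,dt<\infty$ for every $\rho$. Discounted wealth follows
$$dX_t=\sigma m_t\,dY_t+\sigma s_t\,dB_t,\qquad X_H=x_0. \tag{2.1}$$

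Under $\mathbb P_\rho$, this has the drift $\rho\sigma m_t$ and volatility $\sigma\sqrt{m_t^2+s_t^2}$ of Guo et al. (2023). The sampling noise $B$ is kept separate from the observed price, as in Dai et al. (2023) and Chen et al. (2026). A policy may use the whole past of $Y$, so the admissible output of any training algorithm is covered.

For an admissible policy, define the terminal loss, the exploration reward and the objective by
$$L(\rho)=\mathbb E_\rho(X_S-w)^2,\qquad R(\rho)=\lambda\,\mathbb E_\rho\int_H^S\Phi_h(\Pi_t)\,dt,\qquad J(\rho)=L(\rho)-R(\rho).$$
We omit the constant $-(w-z)^2$, where $z$ is the target mean. For the logarithmic problem we also require $\mathbb E_\rho\int_H^S|\log\Phi_h(\Pi_t)|\,dt<\infty$ for every $\rho$, and we put
$$\widehat J(\rho)=L(\rho)-\lambda\,\mathbb E_\rho\int_H^S\log\Phi_h(\Pi_t)\,dt .$$
All these functions are continuous. Indeed, if $U\ge0$ is integrable under every $\mathbb P_\rho$, then $e^{\rho^2S/2}\mathbb E_\rho U$ is a finite convex function of $\rho$.

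When $\rho$ is known, the minimal values are (Guo et al., 2023, Theorems 3.3 and 4.1)
$$V(\rho)=\xi^2e^{-\rho^2T}-\Gamma(\rho),\qquad \Gamma(\rho)=\Lambda\int_0^Te^{\rho^2u}\,du, \tag{2.2}$$
$$\widehat V(\rho)=\xi^2e^{-\rho^2T}-\frac{\lambda\rho^2T^2}{4}-\frac{\lambda T}{2}\log\frac{\lambda\|h'\|_2^2}{2e\sigma^2}. \tag{2.3}$$
Holding only the riskless asset gives $J=\xi^2$. We therefore call $\xi^2-J$ and $\xi^2-\widehat J$ the gains. Below, $C$ denotes a finite positive constant that may change from line to line.

### 2.3 Mixtures of markets

For a finite nonzero measure $\nu$ on $\mathbb R$, let
$$F_t=\int Z_t^\rho\,\nu(d\rho),\qquad N_t=\mathbb E[1/F_S\mid\mathscr F_t],\qquad I(\nu)=\int_H^S\mathbb E[F_t^2N_t]\,dt .$$
Restricting $\nu$ to a bounded interval of positive mass shows that $1/F_S\le Ce^{C|Y_S|}$. Hence $N$ is a positive continuous martingale, and $dN_t=\eta_t\,dY_t$ for some $\eta$. The process $1/(F_tN_t)$ plays the role of the opportunity process of Černý and Kallsen (2007). The next lemma is the corresponding completion of squares.

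**Lemma 2.2.** *Suppose that $X$ satisfies (2.1) and $M=X-w$ is a $\mathbb P_0$-martingale. Then*
$$\int L\,d\nu\ \ge\ \xi^2\,\mathbb E\frac1{N_H}+\mathbb E\int_H^S\frac{(\sigma m_t-M_t\eta_t/N_t)^2+\sigma^2s_t^2}{N_t}\,dt . \tag{2.4}$$
*In particular,*
$$L(\rho)\ge\mathbb E_\rho\int_H^Se^{-\rho^2(S-t)}\big[(\sigma m_t+\rho M_t)^2+\sigma^2s_t^2\big]dt, \tag{2.5}$$
*and every admissible policy with $\int L\,d\nu<\infty$ satisfies*
$$\int J\,d\nu\ge\xi^2\,\mathbb E[1/N_H]-\Lambda I(\nu). \tag{2.6}$$

*Proof.* We have $\int L\,d\nu=\mathbb E[M_S^2/N_S]$, which we may assume finite. The function $x^2/y$ is convex on $\mathbb R\times(0,\infty)$. Thus, for every stopping time $\tau\in[H,S]$,
$$\mathbb E[M_\tau^2/N_\tau]\le\mathbb E[M_S^2/N_S]. \tag{2.7}$$
By Itô's formula, the drift of $M^2/N$ is the integrand in (2.4). Localization, (2.7) and monotone convergence give (2.4).

For $\nu=\delta_\rho$ we have $N_t=e^{\rho^2(S-t)}/Z_t^\rho$ and $\eta=-\rho N$, which gives (2.5). Finally, Lemma 2.1 gives $\int R\,d\nu\le\kappa\,\mathbb E\int_H^SF_ts_t\,dt$. The inequality $\kappa Fs\le\sigma^2s^2/N+\Lambda F^2N$ then yields (2.6). $\square$

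All our policies come from the following construction. Its inputs may depend on future prices, but the resulting policy is adapted.

**Lemma 2.3.** *Let $g_*$ and $g_t$, $H\le t\le S$, be nonnegative, jointly measurable functions of the whole path of $Y$. Assume that $\mathbb E[g_*\mid\mathscr F_H]=1$ and that $\mathbb E_\rho[g_*^2+\int_H^Sg_t^2dt]<\infty$ for every $\rho$. Then there is an admissible policy with*
$$s_t=\mathbb E[g_t\mid\mathscr F_t],\qquad \Phi_h(\Pi_t)=\|h'\|_2s_t,\qquad L(\rho)=\xi^2\,\mathbb E_\rho g_*^2+\sigma^2\int_H^S\mathbb E_\rho g_t^2\,dt .$$

*Proof.* Under each $\mathbb P_\rho$, the process $B$ is a Brownian motion in the enlarged filtration $\mathscr F_t\vee\sigma(Y)$. In that filtration define
$$M_S=\xi g_*+\sigma\int_H^Sg_t\,dB_t .$$
Itô's isometry shows that $\mathbb E_\rho M_S^2$ equals the stated expression for $L(\rho)$.

Put $M_t=\mathbb E[M_S\mid\mathscr F_t]$, so that $M_H=\xi$. Martingale representation gives adapted $m,s$ with $dM=\sigma m\,dY+\sigma s\,dB$. For bounded $(\mathscr F_t)$-progressive $f$, compute $\mathbb E[M_S\int f\,dB]$ in both filtrations. This gives $\mathbb E\int fs\,dt=\mathbb E\int fg\,dt$, so $s_t=\mathbb E[g_t\mid\mathscr F_t]\ge0$. Let $\Pi_t$ be the maximizer in Lemma 2.1.

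By (2.7) with $\nu=\delta_\rho$, we have $\mathbb E_\rho M_t^2\le e^{\rho^2T}L(\rho)$. Together with (2.5), this proves admissibility. $\square$

For Gaussian weights everything is explicit. Given $r\ge0$ and $t\in[H,S]$ with $t>0$, write
$$b=S-t,\qquad a=t+r,\qquad k=S+r,\qquad \ell=k+b,\qquad A=\frac{k}{a\sqrt{t\ell}},$$
$$D=\frac1t+\frac1\ell-\frac2a=\frac{P_r(t)}{ta\ell},\qquad P_r(t)=r^2+r(t+2b)-2tb. \tag{2.8}$$
Both $D$ and $P_r(t)$ are strictly increasing in $r$. For $\nu(d\rho)=e^{-r\rho^2/2}d\rho$, including the case $r=0$, Gaussian integration gives
$$F_t=\sqrt{2\pi/a}\;e^{Y_t^2/(2a)},\qquad N_t=\frac{k}{\sqrt{2\pi\ell}}\,e^{-Y_t^2/(2\ell)} .$$
We set
$$\varphi_t=\frac{F_t}{F_S}=\sqrt{\frac ka}\exp\Big(\frac{Y_t^2}{2a}-\frac{Y_S^2}{2k}\Big),\qquad \psi_t=\mathbb E[\varphi_t\mid\mathscr F_t]=F_tN_t=\frac{k}{\sqrt{a\ell}}\exp\Big(\frac{bY_t^2}{a\ell}\Big). \tag{2.9}$$

**Lemma 2.4.** *Let $\zeta_1\sim\mathcal N(\rho a,a)$ and $\zeta_2\sim\mathcal N(\rho\ell,\ell(\ell+b)/k)$. For measurable $f\ge0$,*
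$$\mathbb E[F_t^2N_tf(Y_t)]=A\int_{\mathbb R}f(y)e^{-Dy^2/2}dy, \tag{2.10}$$
$$\mathbb E_\rho[\psi_tf(Y_t)]=Aa\,e^{r\rho^2/2}\,\mathbb E\big[f(\zeta_1)e^{-D\zeta_1^2/2}\big], \tag{2.11}$$
$$\mathbb E_\rho[\varphi_t^2f(Y_t)]=A\ell\,e^{r\rho^2/2}\,\mathbb E\big[f(\zeta_2)e^{-D\zeta_2^2/2}\big]. \tag{2.12}$$

*Proof.* Formula (2.10) follows on inserting the $\mathcal N(0,t)$ density. For (2.11), insert the $\mathcal N(\rho t,t)$ density and use
$$\frac{by^2}{a\ell}-\frac{(y-\rho t)^2}{2t}=\frac{r\rho^2}2-\frac{Dy^2}2-\frac{(y-\rho a)^2}{2a}.$$
For (2.12), use $\mathbb E_\rho[e^{-Y_S^2/k}\mid Y_t=y]=\sqrt{k/(\ell+b)}\,e^{-(y+\rho b)^2/(\ell+b)}$ together with
$$\frac{y^2}a-\frac{(y+\rho b)^2}{\ell+b}-\frac{(y-\rho t)^2}{2t}=\frac{r\rho^2}2-\frac{Dy^2}2-\frac{k(y-\rho\ell)^2}{2\ell(\ell+b)}.\qquad\square$$

## 3 LIMITS OF LEARNING FOR THE EMV PROBLEM

### 3.1 A lower bound on the objective

A large exploration reward in one market forces a large terminal loss in another. The next inequality quantifies this, in the spirit of the constrained risk inequality of Brown and Low (1996).

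**Proposition 3.1.** *For every admissible policy and all $\rho,\rho'\in\mathbb R$,*
$$R(\rho)^2\le4\Lambda L(\rho')\int_H^S\exp\big\{(\rho-\rho')^2t+\rho'^2(S-t)\big\}\,dt . \tag{3.1}$$

*Proof.* Let $N_t=e^{\rho'^2(S-t)}/Z_t^{\rho'}$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
$$R(\rho)^2\le\kappa^2\Big(\mathbb E\int_H^S\frac{s_t^2}{N_t}dt\Big)\Big(\mathbb E\int_H^S(Z_t^\rho)^2N_t\,dt\Big).$$
The first bracket is at most $L(\rho')/\sigma^2$ by (2.5). In the second, use $\mathbb E[(Z_t^\rho)^2/Z_t^{\rho'}]=e^{(\rho-\rho')^2t}$. $\square$

For $n=0$ and $\rho'=\rho/2$, this reads $R(\rho)^2\le4\Lambda Te^{\rho^2T/4}L(\rho/2)$. If the reward grows like $e^{c\rho^2T}$ and pays for the loss, then $2c\le1/4+c/4$, that is, $c\le1/7$. In general, define
$$c_0=\frac17,\qquad c_1=\frac27,\qquad c_n=\frac{\sqrt{n^2+12n+4}-n-2}{4}\quad(n\ge2),\qquad r_*=2c_nT .$$
Then $c_n<1$ and $c_n=1-4/n+O(n^{-2})$. For $n\ge2$, the number $r_*$ is the positive root of
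$$P_r(H)=r^2+(H+2T)r-2HT=0. \tag{3.2}$$

**Theorem 3.2.** *Let $\rho\in\mathbb R$ and $\bar J\ge0$. If an admissible policy satisfies $J\le\bar J$ on the interval between $0$ and $\rho$, then*
$$J(\rho)\ \ge\ -R(\rho)\ \ge\ -(4\Lambda T+\bar J)\,e^{c_n\rho^2T}.$$

*Proof.* We first find $q\in[1/2,1)$ such that
$$(1-q)^2t+q^2(S-t)\le r_*-q^2r_*/2,\qquad H\le t\le S. \tag{3.3}$$
For $n\le1$, take $q=1/2$. Since $r_*=2S/7$, both sides equal $S/4$.

For $n\ge2$, take $q=H/(H+T+r_*/2)$. This is at least $1/2$ because $r_*<2T$, so the left side of (3.3) is nonincreasing in $t$. Equality holds at $t=H$, since (3.2) gives
$$(1-q)^2H+q^2(T+r_*/2)=\frac{H(T+r_*/2)}{H+T+r_*/2}=r_* .$$

Let $U<\infty$ be the maximum of $R(x)e^{-r_*x^2/2}$ over $x$ between $0$ and $\rho$. For such $x$ we have $L(qx)\le R(qx)+\bar J$. By (3.1) and (3.3),
$$R(x)^2e^{-r_*x^2}\le4\Lambda T\,L(qx)\,e^{-r_*(qx)^2/2}\le4\Lambda T(U+\bar J).$$
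Hence $U^2\le4\Lambda T(U+\bar J)$, which implies $U\le4\Lambda T+\bar J$. $\square$

With $\bar J=\xi^2$, the hypothesis says only that the policy does no worse than holding the riskless asset for Sharpe ratios between $0$ and $\rho$.

### 3.2 An optimal learning policy

In this subsection, (2.8) and (2.9) are evaluated at $r=r_*$ unless stated otherwise. The function $D$ is then nonnegative and has a single zero $t_*\in[H,S]$, as we now check. A star on $a,k,\ell$ denotes the value at $t_*$.

* For $n\le1$, we have $P_{r_*}(t)=2(t-4S/7)^2$. The zero $t_*=4S/7$ is interior, and $(t_*,a_*,k_*,\ell_*)=(2,3,\tfrac92,6)\,r_*$. Hence $A(t_*)=\sqrt3/(4r_*)$ and $D''(t_*)=1/(9r_*^3)$.
* For $n\ge2$, the convex quadratic $P_{r_*}$ vanishes at $t_*=H$. Its slope there is $3H-\ell_*=2H-2T-r_*>0$. Hence $D'(H)=(3H-\ell_*)/(Ha_*\ell_*)$.

Put $d=1$ for $n\le1$ and $d=2$ for $n\ge2$. For positive continuous $f$ on $[H,S]$, Laplace's method gives
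$$\int_H^SfA\,e^{-Dy^2/2}dt\sim f(t_*)\,C_n|y|^{-d}\qquad(|y|\to\infty). \tag{3.4}$$
Here $C_n=A(t_*)\sqrt{4\pi/D''(t_*)}$ if $n\le1$, and $C_n=2A(H)/D'(H)$ if $n\ge2$. For $n=0$, the singularity $A=O(t^{-1/2})$ at $t=0$ is integrable and does not affect (3.4). Define
$$\theta=\Big(\frac{\ell_*}{a_*}\Big)^{d-1},\qquad K_n=C_n\Big(\frac{\ell_*}{a_*^2}\Big)^{d-1}=\begin{cases}\sqrt{27\pi S/14},&n\le1,\\[4pt] \dfrac{2k_*\ell_*\sqrt{H\ell_*}}{a_*^2(3H-\ell_*)},&n\ge2.\end{cases}$$

**Theorem 3.3.** *Every admissible policy satisfies*
$$\liminf_{|\rho|\to\infty}\ |\rho|^de^{-c_n\rho^2T}\big(-J(\rho)\big)\le\Lambda K_n. \tag{3.5}$$
*The feedback policy*
$$Q_{\Pi_t}(p)=-\frac{Y_t}{\sigma\ell}(X_t-w)+\frac{\lambda\,\theta\,\psi_t}{2\sigma^2}\,h'(1-p) \tag{3.6}$$
*is admissible, and for it the limit in (3.5) exists and equals $\Lambda K_n$.*

*Proof.* **Attainment.** Apply Lemma 2.3 with
$$g_*=\frac{N_S}{N_H},\qquad g_t=\frac{\kappa\theta}{2\sigma^2}\varphi_t .$$
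Put $u_1=a(1+aD)^{-1/2}$ and $u_2=\ell(1+D\ell(\ell+b)/k)^{-1/2}$. Taking $f=1$ in (2.11) and (2.12) gives
$$\mathbb E_\rho\psi_t=e^{r_*\rho^2/2}Au_1e^{-Du_1^2\rho^2/2},\qquad \mathbb E_\rho\varphi_t^2=e^{r_*\rho^2/2}Au_2e^{-Du_2^2\rho^2/2}.$$
Both are integrable in $t$.

If $n=0$, then $g_*$ is bounded. If $n\ge1$, then $g_*=\varphi_H/\psi_H$, and $\psi_H^{-2}$ is a decaying Gaussian function of $Y_H$, so (2.12) applies. In either case $\mathbb E_\rho g_*^2=O(e^{(r_*/2-\epsilon)\rho^2})$ for some $\epsilon>0$. The hypotheses of Lemma 2.3 therefore hold.

We have $s_t=\kappa\theta\psi_t/(2\sigma^2)$ and $g_t=s_tN_S/N_t$. Conditioning $M_S$ first on $\mathscr F_t\vee\sigma(Y)$ and then on $\mathscr F_t$ gives
$$M_t=N_t\Big(\frac{\xi}{N_H}+\sigma\int_H^t\frac{s_u}{N_u}\,dB_u\Big).$$
Since $dN_t=-N_t(Y_t/\ell)\,dY_t$, we get $\sigma m_t=-M_tY_t/\ell$. The policy is therefore (3.6).

The functions $u_i$ are bounded, and $Du_i^2$ is bounded away from zero outside any neighbourhood of $t_*$. Laplace's method gives
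$$\int_H^SAu_ie^{-Du_i^2\rho^2/2}dt\sim C_nu_i(t_*)^{1-d}|\rho|^{-d},\qquad u_1(t_*)=a_*,\quad u_2(t_*)=\ell_* .$$
Moreover,
$$-J(\rho)=\Lambda\int_H^S\big(2\theta\,\mathbb E_\rho\psi_t-\theta^2\,\mathbb E_\rho\varphi_t^2\big)dt-\xi^2\,\mathbb E_\rho g_*^2 .$$
So the limit in (3.5) exists and equals $\Lambda C_n(2\theta a_*^{1-d}-\theta^2\ell_*^{1-d})=\Lambda K_n$.

**The bound (3.5).** We use a limit of weights, as in Blyth (1951). Suppose that the limit inferior exceeds some $\beta>0$. Then $J$ is bounded above on $\mathbb R$. By Theorem 3.2, both $R$ and $L=R+J$ are $O(e^{r_*\rho^2/2})$.

Write $\langle x\rangle=\sqrt{1+x^2}$. For $\delta\in(0,1)$ and $r\in(r_*,r_*+1]$, put
$$\omega=d-1-\delta,\qquad \nu(d\rho)=\langle\rho\rangle^\omega e^{-r\rho^2/2}d\rho .$$
Then $\int L\,d\nu<\infty$, so (2.6) applies. Let $F^\nu,N^\nu$ belong to $\nu$, and let $F,N$ belong to the Gaussian weight with the same $r$. With $\zeta$ standard normal, completing squares gives $F_t^\nu=F_t\chi_t(Y_t)$ and $N_t^\nu=N_t\widetilde\chi_t(Y_t)$, where
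$$\chi_t(y)=\mathbb E\Big\langle\frac ya+\frac\zeta{\sqrt a}\Big\rangle^\omega,\qquad \widetilde\chi_t(y)=\mathbb E\Big[1\Big/\chi_S\Big(\frac{ky}\ell+\sqrt{\frac{bk}\ell}\,\zeta\Big)\Big].$$

Since $|\omega|\le1$, the ratio $(\langle x+x'\rangle/\langle x\rangle)^\omega$ and its reciprocal are at most $\sqrt2\langle x'\rangle$. The ratio tends to $1$ as $|x|\to\infty$, uniformly in $\omega$ and in bounded $x'$. Also, $a,k,\ell$ stay in a compact subset of $(0,\infty)$. By dominated convergence, $\chi_t(y)/\langle y/a\rangle^\omega$ is bounded above and away from zero, and it tends to $1$ uniformly in $t,r,\delta$. The same then holds for $\widetilde\chi_t(y)\langle y/\ell\rangle^{\omega}$. Hence
$$\chi_t(y)^2\,\widetilde\chi_t(y)\le(1+\epsilon(y))\,(\ell/a^2)^\omega\langle y\rangle^\omega,$$
where $\epsilon$ is bounded, vanishes at infinity and does not depend on $t,r,\delta$. Now (2.6) and (2.10) give
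$$\int_{\mathbb R}(-J(\rho))\langle\rho\rangle^\omega e^{-r\rho^2/2}d\rho\le\Lambda\int_{\mathbb R}(1+\epsilon(y))\langle y\rangle^\omega\int_H^S\Big(\frac\ell{a^2}\Big)^\omega Ae^{-Dy^2/2}\,dt\,dy. \tag{3.7}$$

Let $r\downarrow r_*$. On the left, Fatou's lemma applies because $-J$ is bounded below. On the right, $D$ increases with $r$, so (3.4) bounds the outer integrand by $C\langle y\rangle^{-1-\delta}$, and dominated convergence applies. Thus (3.7) holds at $r=r_*$.

Finally, multiply by $\delta/2$ and let $\delta\downarrow0$. Bounded sets contribute nothing in the limit, and $\frac\delta2\int_{\mathbb R}\langle y\rangle^{-1-\delta}dy\to1$. The left side has limit inferior at least $\beta$. By (3.4), the right side tends to $\Lambda C_n(\ell_*/a_*^2)^{d-1}=\Lambda K_n$. Hence $\beta\le\Lambda K_n$. $\square$

The objective of (3.6) is bounded above, so the exponent in Theorem 3.2 cannot be lowered. The policy has the same location–scale form as the informed optimum. In its mean, $\rho$ is replaced by the shrunken estimate $Y_t/\ell$. In its scale, $e^{\rho^2(S-t)}$ is replaced by $\theta\psi_t$.

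**Example 3.4.** Let $n=0$, so that $a=t+2T/7$ and $\ell=16T/7-t$. Put
$$m_t=-\frac{Y_t(X_t-w)}{\sigma\ell},\qquad e_t=\frac{9\lambda T}{14\sigma^2\sqrt{a\ell}}\exp\Big(\frac{(T-t)Y_t^2}{a\ell}\Big).$$

(i) For $h(p)=-p\log p$, policy (3.6) samples $m_t+e_t(E-1)$, where $E$ is standard exponential.

(ii) When $h'(1-p)$ is the standard normal quantile function, it samples $\mathcal N(m_t,e_t^2)$.

(iii) For $h(p)=p-p^2$, it samples uniformly from $[m_t-e_t,m_t+e_t]$.

In all three cases, the ratio of its gain to the informed gain is asymptotic to $\sqrt{27\pi\rho^2T/14}\;e^{-6\rho^2T/7}$.

### 3.3 The number of episodes

We now let the amount of training grow with the range of possible Sharpe ratios. The best fraction of the informed gain that can be guaranteed on $[-\bar\rho,\bar\rho]$ is
$$\mathcal E_n(\bar\rho)=\sup_\Pi\ \inf_{|\rho|\le\bar\rho}\frac{\xi^2-J(\rho)}{\xi^2-V(\rho)} .$$

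**Theorem 3.5.** *For every $n\ge3$ there is an admissible policy such that, for all $\rho$,*
$$J(\rho)\le(1-2/n)^{-1/2}\xi^2e^{-\rho^2T}-(1+4/n)^{-3/2}e^{-4\rho^2T/n}\,\Gamma(\rho). \tag{3.8}$$
*If $\bar\rho\to\infty$ and $4\bar\rho^2T/n\to x\in(0,\infty)$, with the other parameters fixed, then $\mathcal E_n(\bar\rho)\to e^{-x}$. Consequently, for $\alpha\in(0,1)$, the least $n$ with $\mathcal E_n(\bar\rho)\ge\alpha$ is asymptotic to $4\bar\rho^2T/\log(1/\alpha)$.*

*Proof.* **Construction.** Let $\hat\rho=Y_H/H$ and take the usual plug-in choice
$$g_*=\exp\big(-\hat\rho(Y_S-Y_H)-\hat\rho^2T/2\big). \tag{3.9}$$
Then $\mathbb E[g_*\mid\mathscr F_H]=1$, and
$$\mathbb E_\rho g_*^2=e^{-\rho^2T}\,\mathbb E_\rho e^{(\hat\rho-\rho)^2T}=(1-2/n)^{-1/2}e^{-\rho^2T}.$$

For each $t$, let $r=r(t)$ be the nonnegative root of $P_r(t)=0$, so that $D=0$. With this value of $r$, put $g_t=\kappa a\varphi_t/(2\sigma^2\ell)$. Lemmas 2.3 and 2.4 give
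$$J(\rho)=\xi^2\,\mathbb E_\rho g_*^2-\Lambda\int_H^S\frac{Aa^2}{\ell}\,e^{r(t)\rho^2/2}dt .$$
The equation $P_r(t)=0$ implies $r\le2b$. Therefore
$$\frac r2=b-\frac{r^2+2br}{2t}\ge b-\frac{4T}n,\qquad \frac{Aa^2}\ell=\frac{ka}{t^{1/2}\ell^{3/2}}\ge\Big(\frac t\ell\Big)^{3/2}\ge\Big(1+\frac4n\Big)^{-3/2}.$$
This proves (3.8). Since $\xi^2-V\ge\Lambda T$, it follows that
$$\mathcal E_n(\bar\rho)\ge(1+4/n)^{-3/2}e^{-4\bar\rho^2T/n}-\frac{\xi^2}{\Lambda T}\big((1-2/n)^{-1/2}-1\big),$$
and the right side tends to $e^{-x}$.

**Impossibility.** Suppose that, along a subsequence, some policies guarantee a fraction $\alpha>e^{-x}$. On $[-\bar\rho,\bar\rho]$ they satisfy
$$L\le R+\xi^2-\alpha\Gamma. \tag{3.10}$$
Put $\Delta=2\bar\rho/n$, $\rho_j=\bar\rho-j\Delta$ and $z_j=R(\rho_j)/\Gamma(\rho_j)\ge0$. For each fixed $j\ge0$, we have $\Gamma(\rho_j)\to\infty$.

Taking $\rho=\rho'=\rho_j$ in (3.1) and using (3.10) gives $z_j^2\le4(z_j-\alpha+o(1))$. Hence $z_j\le4$ eventually. Taking instead $\rho'=\rho_{j+1}$ gives
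$$z_j^2\le4\big(z_{j+1}-\alpha+o(1)\big)\,e^{\Delta^2S}\Big(\frac{\Gamma(\rho_{j+1})}{\Gamma(\rho_j)}\Big)^2 .$$
Here $\Delta^2S\to x$, and the squared ratio tends to $e^{-2x}$. Thus
$$z_{j+1}\ge\alpha+\tfrac14e^xz_j^2-o(1)\ge z_j+\alpha-e^{-x}-o(1).$$
For a fixed $j>4/(\alpha-e^{-x})$, this contradicts $z_j\le4$.

The last assertion follows because an agent may ignore an episode, so $\mathcal E_n$ is nondecreasing in $n$. $\square$

## 4 LOGARITHMIC CHOQUET REGULARIZERS

Under $\log\Phi_h$, the informed gain is asymptotic to $\lambda\rho^2T^2/4$ by (2.3). A fixed fraction of it survives learning. Let
$$\gamma_n=\frac2{T^2}\int_H^S\frac{t(S-t)}{2S-t}\,dt=4n+3-4(n+1)^2\log\frac{n+2}{n+1}.$$
Thus $\gamma_0=3-4\log2\approx0.227$ and $\gamma_1\approx0.513$. In general,
$$0<1-\gamma_n=\int_0^1\frac{4u^2}{n+1+u}\,du\le\frac4{3(n+1)} .$$

**Theorem 4.1.** *Every policy admissible for the logarithmic problem satisfies*
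$$\liminf_{|\rho|\to\infty}\widehat J(\rho)/\widehat V(\rho)\le\gamma_n .$$
*There is such a policy with $\widehat J(\rho)=\widehat J(0)-\gamma_n\lambda\rho^2T^2/4$ for all $\rho$.*

*Proof.* **Attainment.** Take $r=0$ in (2.8), so that $a=t$, $\ell=2S-t$ and $D=-2b/(t\ell)$. Apply Lemma 2.3 with
$$g_*=1,\qquad g_t=\Big(\frac{\lambda}{2\sigma^2A\ell}\Big)^{1/2}e^{DY_t^2/4}\varphi_t .$$
By (2.12) with $f(y)=e^{Dy^2/2}$, we have $\mathbb E_\rho g_t^2=\lambda/(2\sigma^2)$ for every $\rho$. Hence
$$L(\rho)=\xi^2+\frac{\lambda T}2,\qquad s_t^2=\frac{\lambda}{2\sigma^2}\,\frac{S\sqrt t}{\ell^{3/2}}\exp\Big(\frac{bY_t^2}{t\ell}\Big). \tag{4.1}$$
The logarithm of the deterministic factor is integrable in $t$, and $\mathbb E_\rho Y_t^2=t+\rho^2t^2$. So the policy is admissible for the logarithmic problem, and
$$\widehat J(\rho)-\widehat J(0)=-\frac{\lambda\rho^2}2\int_H^S\frac{tb}\ell\,dt=-\gamma_n\frac{\lambda\rho^2T^2}4 .$$

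**The bound.** Suppose that $\liminf_{|\rho|\to\infty}(-\widehat J(\rho))/\rho^2>\beta>0$. By continuity, $\widehat J(\rho)\le C-\beta\rho^2$ on $\mathbb R$. Jensen's inequality and (2.5) give
$$L(\rho)+\lambda\,\mathbb E_\rho\!\int_H^S\!\log^-\Phi_h(\Pi_t)\,dt\le C+\lambda\,\mathbb E_\rho\!\int_H^S\!\log^+\Phi_h(\Pi_t)\,dt\le C+\frac{\lambda T}2\log\big(1+Ce^{\rho^2T}L(\rho)\big).$$
Every term here is therefore $O(1+\rho^2)$. This justifies Fubini's theorem for $\nu=\mathcal N(0,1/r)$, $r>0$.

Using Lemma 2.1 and minimizing over $s_t$, we obtain
$$\frac{\sigma^2s_t^2}{N_t}-\lambda F_t\log\Phi_h(\Pi_t)\ge-\frac\lambda2F_t\log\frac{\lambda\|h'\|_2^2F_tN_t}{2e\sigma^2}. \tag{4.2}$$
For this prior, $F_tN_t=\psi_t$. Under the probability $F_t\,d\mathbb P_0$, the variable $Y_t$ is $\mathcal N(0,ta/r)$. Hence
$$\mathbb E[F_t\log\psi_t]=\log\frac k{\sqrt{a\ell}}+\frac{tb}{r\ell}\le\frac12\log\frac St+\frac{t(S-t)}{r(2S-t)} .$$
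Combining this with (2.4) and (4.2) gives
$$C-\frac\beta r\ge\int\widehat J\,d\nu\ge-C-\frac{\gamma_n\lambda T^2}{4r},$$
with constants independent of $r$. Letting $r\downarrow0$ yields $\beta\le\gamma_n\lambda T^2/4$. $\square$

**Remark 4.2.** Guo et al. (2023) found that the informed agent pays the exploration cost $\lambda T/2$ in every market. By (4.1), the optimal learning fraction is reached with exactly the same addition to the terminal loss. The choice $g_*=1$ is only for simplicity. For $n\ge3$, the choice (3.9) gives the same fraction with $L(\rho)=(1-2/n)^{-1/2}\xi^2e^{-\rho^2T}+\lambda T/2$.

**Remark 4.3.** A distribution with standard deviation $s$ has differential entropy at most $\log(s\sqrt{2\pi e})$, with equality for Gaussians. Replacing $\|h'\|_2$ by $\sqrt{2\pi e}$ in the proof shows that Theorem 4.1 also holds for the entropy-regularized problem of Wang and Zhou (2020).

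## 5 SOLVABILITY UNDER A PRIOR

Let $n=0$, and let $\nu$ be a probability distribution for $\rho$. Define $V^{cl}(\nu)$, $V(\nu)$ and $\widehat V(\nu)$ as the infima of $\int L\,d\nu$, $\int J\,d\nu$ and $\int\widehat J\,d\nu$ over admissible policies with $\int L\,d\nu<\infty$. For $\widehat V(\nu)$, we also require $\mathbb E_\rho\int_0^T\log^-\Phi_h(\Pi_t)\,dt$ to be $\nu$-integrable. All three integrals are then well defined. The *Gaussian tail parameter* of $\nu$ is
$$v=\inf\Big\{u>0:\int e^{\rho^2/(2u)}\nu(d\rho)<\infty\Big\}\in[0,\infty].$$

**Theorem 5.1.** *(a) For every $\nu$, we have $V^{cl}(\nu)=\xi^2/N_0$ and $V(\nu)=\xi^2/N_0-\Lambda I(\nu)$.*

*(b) $\widehat V(\nu)$ is finite if and only if $\int\rho^2d\nu<\infty$.*

*(c) $V(\nu)$ is finite if $vT<2$, and $V(\nu)=-\infty$ if $vT>7/2$.*

*(d) Both constants in (c) are sharp. Let $0<v<\infty$. For $\nu=\mathcal N(0,v)$, the value $V(\nu)$ is finite exactly when $vT<7/2$. The prior*
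$$\nu\propto\sum_{j\ge1}e^{-\rho_j^2/(2v)}\delta_{\rho_j},\qquad\rho_j=j!, \tag{5.1}$$
*also has tail parameter $v$, and it has $V(\nu)=-\infty$ whenever $vT>2$.*

*Proof.* (a) The lower bounds are (2.4) and (2.6). In Lemma 2.3 take $g_*=1/(F_TN_0)$. With $g_t=0$, this attains $V^{cl}(\nu)=\xi^2/N_0$. With
$$g_t=\frac\kappa{2\sigma^2}\frac{F_t}{F_T}\mathbf 1_{\{F_t/F_T\le j\}},$$
it gives
$$\int J\,d\nu=\frac{\xi^2}{N_0}-\Lambda\int_0^T\mathbb E\big[F_t^2/F_T;\ F_t/F_T\le j\big]\,dt .$$
Let $j\to\infty$, and note that $\mathbb E[F_t^2/F_T]=\mathbb E[F_t^2N_t]$.

(b) Policy (4.1) has constant $L$, and its $\log^-\Phi_h(\Pi_t)$ is bounded by an integrable function of $t$. It is therefore allowed under every prior. This shows that $\widehat V(\nu)<\infty$ always, and that $\widehat V(\nu)=-\infty$ when $\int\rho^2d\nu=\infty$.

Now suppose that the second moment is finite. Let $\mu_1,\mu_2$ be the first two moments of the posterior $Z_t^\rho\nu(d\rho)/F_t$. Jensen's inequality gives $F_T/F_t\ge\exp(\mu_1(Y_T-Y_t)-\mu_2b/2)$. Hence
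$$F_tN_t\le e^{(\mu_1^2+\mu_2)b/2}\le e^{\mu_2T}.$$
Since $\mathbb E[F_t\mu_2]=\int\rho^2d\nu$, inequalities (2.4) and (4.2) give $\widehat V(\nu)>-\infty$.

(c) Let $vT<2$, and let $\bar\mu$ be the mean of $\nu$. The inequalities of Hölder and Jensen give
$$F_t\le\Big(\int(Z_t^\rho)^{4/3}(Z_T^\rho)^{-1/3}d\nu\Big)^{3/4}F_T^{1/4},\qquad F_T^{-1/2}\le Ce^{-\bar\mu Y_T/2}.$$
A direct calculation gives $\mathbb E[(Z_t^\rho)^2(Z_T^\rho)^{-1/2}]=e^{3\rho^2T/8}$ for all $t$. Inserting the factor $e^{-\bar\mu Y_T/2}$ multiplies this by at most $Ce^{C|\rho|}$. Minkowski's inequality in $L^{3/2}$ now yields, uniformly in $t$,
$$\big(\mathbb E[F_t^2/F_T]\big)^{2/3}\le C\int e^{\rho^2T/4+C|\rho|}\,\nu(d\rho)<\infty .$$
Thus $I(\nu)<\infty$.

Next let $vT>7/2$, and put $r_0=1/v<2T/7$. Since $P_{2T/7}(4T/7)=0$, we have $P_{r_0}(t)<0$ on an interval around $4T/7$. Fix $t$ in that interval. Choose $0\le r\le r_0<r'$ with $\int e^{r\rho^2/2}d\nu<\infty$, both so close to $r_0$ that
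$$\frac1t+\frac1\ell-\frac2{t+r'}<0,\qquad\ell=2T-t+r. \tag{5.2}$$
From $\rho y-\rho^2(T+r)/2\le y^2/(2(T+r))$ we get $F_T\le Ce^{Y_T^2/(2(T+r))}$. It follows that $1/N_t\le Ce^{Y_t^2/(2\ell)}$.

Put $\beta=1/t-1/(t+r')$. Then (5.2) gives $\mathbb E[e^{\beta Y_t^2}/N_t]<\infty$. On the other hand,
$$\mathbb E\big[F_te^{\beta Y_t^2/2}\big]=\sqrt{1+r'/t}\int e^{r'\rho^2/2}\,\nu(d\rho)=\infty .$$
The Cauchy–Schwarz inequality forces $\mathbb E[F_t^2N_t]=\infty$, so $I(\nu)=\infty$.

(d) For the Gaussian prior, the integral $I(\nu)$ is the one examined by Au (2026, Proposition 4.10), and we recall the calculation. Put $r=1/v$. By (2.10), $\mathbb E[F_t^2N_t]$ is a constant multiple of $(aP_r(t))^{-1/2}$ when $P_r(t)>0$, and it is infinite otherwise. Since $P_{2T/7}(t)=2(t-4T/7)^2$, the time integral is finite exactly when $r>2T/7$.

The prior (5.1) clearly has tail parameter $v$. Assume that $\epsilon=T/4-1/(2v)>0$. Fix $t\in(0,T)$, write $\rho=\rho_j$, and consider the event
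$$G_j=\big\{|Y_t-3\rho t/2|\le1,\ |Y_T-3\rho T/4|\le1\big\}.$$
As $j\to\infty$,
$$\mathbb P_0(G_j)=e^{-(\iota(t)+o(1))\rho^2},\qquad\iota(t)=\frac{9t}8+\frac{(3T/4-3t/2)^2}{2(T-t)} .$$

On $G_j$, the $j$th atom alone gives $F_t\ge e^{(t-1/(2v)-o(1))\rho^2}$. Its contribution to $F_T$ is $e^{(\epsilon+o(1))\rho^2}$. The earlier atoms contribute at most $e^{\rho_{j-1}|Y_T|}=e^{o(\rho^2)}$ in total. The later atoms contribute at most $1$, because $Y_T\le\rho_iT/2$ for all $i>j$ once $j$ is large. Therefore
$$\mathbb E[F_t^2/F_T]\ge\exp\big\{\big(2t-1/v-\epsilon-\iota(t)-o(1)\big)\rho_j^2\big\}.$$
At $t=5T/8$ we have $\iota(t)=3T/4$, so $2t-1/v-\epsilon-\iota(t)=\epsilon>0$. This expression stays positive for nearby $t$. Letting $j\to\infty$ shows that $\mathbb E[F_t^2/F_T]=\infty$ on an interval, and $I(\nu)=\infty$. $\square$

**Remark 5.2.** Guo et al. (2023) suggest letting the exploration weight vary with time. For a bounded, measurable, positive function $\lambda(t)$, the proof of (a) replaces $\Lambda I(\nu)$ by
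$$\frac{\|h'\|_2^2}{4\sigma^2}\int_0^T\lambda(t)^2\,\mathbb E[F_t^2N_t]\,dt .$$
When $vT>7/2$, the expectation is infinite on an interval, so no such schedule makes the value finite. A Laplace prior, for example, has $v=\infty$ and a finite second moment. Under it, the Choquet problem has value $-\infty$ at every horizon, while the logarithmic problem has a finite value at every horizon.

## 6 CONCLUSION

We determined how closely a learner can approach the EMV values of Guo et al. (2023) when the Sharpe ratio is unknown and may be large. Under a Choquet regularizer, the exponent that can be guaranteed is $c_n<1$. A fixed fraction of the informed gain on $|\rho|\le\bar\rho$ requires a number of episodes of order $\bar\rho^2T$. Under a logarithmic Choquet regularizer, the best asymptotic fraction is $\gamma_n$, which is positive even without training. The logarithmic problem also stays finite under far more priors. In these comparisons the choice between $\Phi_h$ and $\log\Phi_h$ matters, while the shape of $h$ does not.

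Our bounds concern the regularized objective with a fixed Lagrange multiplier, and they are not statements about the Sharpe ratio of terminal wealth. The corresponding constants for several risky assets remain to be found. So does an exact description, in terms of the prior's tail, of when $I(\nu)$ is finite in the range $2\le vT\le7/2$.
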